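# A Short Proof of the Generalization Bound for Active Learning under Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning under label shift must control three errors at once: those of estimated weights, of proxy labels, and of randomized queries. We give a short, self-contained proof of the generalization bound of Zhao, Liu, Anandkumar and Yue for their algorithm ALLS. The proof is one induction, which shows that empirical and true excess errors stay comparable. It uses no earlier guarantee for the underlying active learner or for the weight estimator. We recover the original theorem and make explicit how its constant depends on the subsampling distribution. Two examples show that this dependence cannot be dropped.

**Keywords:** Active Learning, Label Shift, Importance Weighting, Martingales

## 1. Introduction

Label shift complicates active learning because the class proportions of the data being queried differ from those at test time. Zhao et al. (2020) address this with ALLS, which subsamples the data using predicted labels and corrects the remaining shift with estimated importance weights. Their main theorem bounds the target error of ALLS when its queries follow IWAL-CAL (Beygelzimer et al., 2010).

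Their proof splits the estimation error into four terms and bounds these through eight lemmas. The resulting deviation bound involves the smallest query probability used so far, which is random. Handling it takes an a priori bound $P_n\ge n^{-n}$, a union bound over dyadic ranges, and finally the consistency proof of IWAL-CAL, which has to be adapted to a bias that does not vanish.

We avoid these steps by proving a *relative* deviation bound. While empirical and true excess errors are comparable, a point where $h$ disagrees with the best hypothesis can have a small query probability only if $h$ has large true excess error. The estimate for such an $h$ can tolerate proportionally large noise. A martingale inequality with a deterministic parameter then carries the comparison to the next round.

## 2. Background

**Learning under Label Shift** The source and target distributions share the law of $X$ given $Y$ and differ in their label marginals. Lipton et al. (2018) estimate the ratio of the marginals from the confusion matrix of a blackbox predictor. RLLS (Azizzadenesheli et al., 2019) adds a norm penalty, following Pires and Szepesvári (2012). Lemma 7 below uses the argument of these two papers. The penalty also keeps the weights bounded at every sample size, so early rounds need no separate treatment.

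**Importance Weighted Active Learning** IWAL-CAL queries a point with a probability that decreases with the empirical cost of changing the prediction there. From its analysis we borrow the observation that, wherever two hypotheses disagree, one of them disagrees with the empirical minimizer. Comparing empirical and true regret by induction, with variance bounded in terms of regret, is a technique from contextual bandits (Agarwal et al., 2014). Huang et al. (2015) use it for a different active learner, whose query probabilities are designed to meet variance constraints. Our contribution is to show that the unmodified IWAL-CAL rule supports such an induction, even with biased subsampling and weights that change every round.

## 3. The ALLS Framework

**The medial distribution** There are $k\ge2$ labels, each with positive source probability. Let $r(y)=D_{\rm tar}(y)/D_{\rm src}(y)$. Let $s(y)>0$ be the subsampling distribution $D_{\rm ss}$, scaled so that $\mathbb E_{\rm src}\,s(Y)=1$, as in Zhao et al.'s Lemma 9. The medial distribution is $D_{\rm med}(x,y)=s(y)D_{\rm src}(x,y)$, and $\tilde r=r/s$ is the vector of medial-to-target weights. Put

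$$\theta=r-\mathbf 1,\qquad \theta_{m\to t}=\tilde r-\mathbf 1,\qquad B=1+\|\theta_{m\to t}\|_2,\qquad S=\max_y s(y)=d_\infty(D_{\rm med}\|D_{\rm src}).$$

Here $d_\infty(P\|P')=\max_yP(y)/P'(y)$, and later $d_2(P\|P')=\sum_yP(y)^2/P'(y)$.

Subsampling uses a predictor $\phi$ from a finite class $\Phi$, with loss $e(\phi)=\mathbb E_{\rm src}|s(\phi(X))-s(Y)|$. The subsampling noise rate, which Zhao et al. write as $\mathrm{err}_W(h^*_{\rm online})$, is $e^*=\min_{\phi\in\Phi}e(\phi)$.

For the blackbox predictor $h_0$, let $C[i,j]=\Pr_{\rm med}(h_0(X)=i,Y=j)$ and $q[i]=\Pr_{\rm tar}(h_0(X)=i)$. Label shift gives $q=C\tilde r$. Let $\sigma_{\min}\in(0,1]$ be the smallest singular value of $C$. As in the original theorem and its proof, there is no warm start, and unlabeled target data are free, so $q$ is known.

**Algorithm Description** Fix a finite class $H$ with $|H|\ge2$, a confidence level $\delta\in(0,1)$ and a holdout rate $\lambda\in(0,1]$. The holdout data and the stream $(X_t,Y_t)_{t\ge1}$ are independent i.i.d. sequences from $D_{\rm src}$. Write

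$$\psi(u)=\sqrt u+u,\qquad \varepsilon_n=\frac{C_0\log n}{n-1},\qquad m_n=\lceil\lambda n\rceil,\qquad \kappa_n=4\sqrt{\frac{S\log(8n^2/\delta)}{m_n}},$$

with $\varepsilon_1=\infty$. The sequence $\varepsilon_n$ is decreasing. Ties are broken by a fixed rule.

> **Algorithm 1** ALLS with IWAL-CAL, round $n=1,2,\dots$
>
> 1. Let $O_n$ be the first $m_n$ holdout points, all labeled. Choose $\phi_n\in\Phi$ minimizing $\sum_{(x,y)\in O_n}|s(\phi(x))-s(y)|$.
> 2. Form $O'_n$ by keeping each $(x,y)\in O_n$ with probability $s(y)/S$. Let $\hat C_n$ be the empirical confusion matrix of $h_0$ on $O'_n$ (zero if $O'_n$ is empty). The RLLS weights $\hat r_n$ minimize $J_n(v)=\|\hat C_nv-q\|_2+\kappa_n\|v-\mathbf 1\|_2$.
> 3. Choose $h_n\in H$ minimizing the following, where $\mathrm{err}_1\equiv0$ and terms with $Q_t=0$ are zero:
> $$\mathrm{err}_n(h)=\frac1{n-1}\sum_{t<n}\frac{S\,Q_t}{P_t(X_t)}\,\hat r_n(Y_t)\,\mathbb 1[h(X_t)\ne Y_t].$$
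> 4. Retain $X_n$ with probability $s(\phi_n(X_n))/S$. If it is retained, query $Y_n$ with probability $P_n(X_n)$. Let $Q_n$ indicate a query.

Zhao et al. do not specify the training rule for $\phi_n$ or the penalty level. We use the standard choices behind the guarantees they invoke. The factor $S$ in step 3 puts $\mathrm{err}_n$ on the scale of the target error and does not affect its minimizer.

The query probability is that of IWAL-CAL. Set $P_1\equiv1$, and for $n\ge2$ let

$$G_n(x)=\min\{\mathrm{err}_n(h):h(x)\ne h_n(x)\}-\mathrm{err}_n(h_n).$$

If all of $H$ agrees at $x$, then $P_n(x)=0$. If $G_n(x)\le\psi(\varepsilon_n)$, then $P_n(x)=1$. Otherwise $P_n(x)$ is the solution $p\in(0,1)$ of

$$G_n(x)=\Big(\frac{c_1}{\sqrt p}-c_1+1\Big)\sqrt{\varepsilon_n}+\Big(\frac{c_2}p-c_2+1\Big)\varepsilon_n,\qquad c_1=5+2\sqrt2,\quad c_2=5.$$

Since $z\le cz-c+1\le cz$ for $c,z\ge1$,

$$0<P_n(x)<1\quad\Longrightarrow\quad \psi\big(\varepsilon_n/P_n(x)\big)\le G_n(x)\le c_1\,\psi\big(\varepsilon_n/P_n(x)\big).\tag{1}$$

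## 4. Theoretical Analysis

Let $\mathrm{err}(h)=\Pr_{\rm tar}(h(X)\neq Y)$, and let $h^*$ minimize it over $H$. All proofs are in the appendices.

**Theorem 1** *Suppose that*

$$C_0\ \ge\ 3072\left(SB\log\frac{8|H|}{\delta}+\frac{SB^2}{\lambda\sigma_{\min}^2}\log\frac{8|\Phi|}\delta\right).\tag{2}$$

*Then, with probability at least $1-\delta$, every $n\ge1$ satisfies*

$$\mathrm{err}(h_n)\le\mathrm{err}(h^*)+\sqrt{\frac{C_0\log n}{n-1}}+\frac{C_0\log n}{n-1}+24\,(\|\theta_{m\to t}\|_2+1)\,e^*.\tag{3}$$

Theorem 1 of Zhao et al. states (3) with $2C_0$ in place of $C_0$, an unspecified constant in place of 24, and $C_0$ of order

$$\log\frac{|H|}\delta\Big(d_\infty(D_{\rm tar}\|D_{\rm src})+d_2(D_{\rm tar}\|D_{\rm src})+1+\|\theta\|_2^2\Big)+\frac{\log(k/\delta)}{\sigma_{\min}^2}\,d_\infty(D_{\rm tar}\|D_{\rm med})\,\|\theta_{m\to t}\|_2^2\,(e^*+1)\tag{4}$$

(their Equations 2 and 34). This expression treats the inputs $\lambda$ and $\Phi$ as constants. It also assumes a shift large enough that $B=O(\|\theta_{m\to t}\|_2)$, as stated at the end of their Appendix A.4. Under the same conventions, the two constants compare as follows.

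- **Any fixed subsampling distribution.** Let $a=\min_ys(y)/S$ be the smallest retention probability. Then $a\le s\le1/a$, so $S\le1/a$ and $B\le1+(\|\theta\|_2+\sqrt k)/a$. The right side of (2) is therefore at most a constant times (4). This gives the original theorem, with a hidden constant depending only on the inputs $\lambda$, $\Phi$ and $D_{\rm ss}$.
- **A medial distribution between source and target.** Suppose each $D_{\rm med}(y)$ lies between $D_{\rm src}(y)$ and $D_{\rm tar}(y)$. This covers pure importance weighting, and the uniform medial distribution when the source or the target is uniform. Then $S,B\le1+\|\theta\|_2$. The hidden constant is now independent of $D_{\rm ss}$, provided the last divergence in (4) is read as $d_\infty(D_{\rm med}\|D_{\rm src})$. That is the divergence derived in Zhao et al.'s Lemma 10.

We do not prove (4) as printed with a constant independent of $D_{\rm ss}$, because that statement is false. Neither occurrence of $S$ in (2) can be dropped.

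**Proposition 2** *Take $k=3$, $\lambda=|\Phi|=1$, $\delta=1/8$ and a uniform medial distribution. If $C_0$ is any fixed multiple of (4), then (3) fails on some instance, whatever absolute constants multiply its last three terms. This remains so after either one of the following changes alone:*

*(a) replacing $d_\infty(D_{\rm tar}\|D_{\rm med})$ by $S$ in (4);*

*(b) adding $SB\log(|H|/\delta)$ to (4).*

Our deviation bound also controls the number of queries. Define the disagreement coefficient $\Theta$ as the least number $\ge1$ such that, for all $u>0$,

$$\Pr\nolimits_{\rm src}\big(\exists h\in H:\ h(X)\ne h^*(X),\ \Pr\nolimits_{\rm tar}(h\ne h^*)\le u\big)\le\Theta u.$$

**Corollary 3** *Under (2), with probability at least $1-\delta$, for every $n\ge2$ the first $n$ rounds request at most*

$$\big(\lambda+\Theta\,(2\,\mathrm{err}(h^*)+24Be^*)\big)(n-1)+O\big(\Theta\sqrt{C_0n\log n}+\Theta C_0\log^3n\big)$$

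*labels, including those in the holdout set.*

This has the form of Zhao et al.'s Theorem 2, with $24B$ in place of their coefficient $\|\theta_{m\to t}\|_2$ on the subsampling noise rate.

## 5. Conclusion

The generalization bound for ALLS needs one property of the query rule, the left inequality in (1). That inequality bounds the variance for each hypothesis in terms of its own excess error. The subsampling bias and the weight estimation error enter the same bound additively, so a single induction handles all three errors.

## Appendix A. Proof of the Deviation Bound

### A.1 Deviation Bound

Define

$$\Delta(h)=\mathrm{err}(h)-\mathrm{err}(h^*),\qquad\hat\Delta_n(h)=\mathrm{err}_n(h)-\mathrm{err}_n(h^*),\qquad b_n=\psi(\varepsilon_n)+24Be^*.$$

Call round $n$ *good* if

$$|\hat\Delta_n(h)-\Delta(h)|\le\tfrac12\big(\Delta(h)+b_n\big)\qquad\text{for all }h\in H.\tag{5}$$

Round 1 is good because $b_1=\infty$.

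**Theorem 4** *Under (2), with probability at least $1-3\delta/4$, every round is good.*

We will use two numerical facts: $\sum_{n\ge2}n^{-2}<2/3$, and $\log(An^2)\le3\log A\,\log n$ for $A\ge8$ and $n\ge2$. Our main tool is a standard form of the inequality of Freedman (1975); compare Beygelzimer et al. (2011). Below, $\mathbb E_t$ conditions on everything before step $t$.

**Lemma 5** *Fix $\eta,L>0$, and let $(\xi_t)$ be adapted with $|\xi_t|\le1/\eta$. With probability at least $1-2e^{-L}$, for all $m$,*

$$\Big|\sum_{t\le m}(\xi_t-\mathbb E_t\xi_t)\Big|\le\eta\sum_{t\le m}\mathbb E_t\xi_t^2+\frac L\eta.$$

**Proof** Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb E_te^{\eta\xi_t}\le\exp(\eta\mathbb E_t\xi_t+\eta^2\mathbb E_t\xi_t^2)$. Hence $\exp\sum_{t\le m}(\eta\xi_t-\eta\mathbb E_t\xi_t-\eta^2\mathbb E_t\xi_t^2)$ is a nonnegative supermartingale starting at 1. By the maximal inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$. Repeat for $-\xi_t$. ∎

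For i.i.d. variables $\xi_t\in[0,R]$ with mean $\mu$, the choice $\eta=1/(2R)$ gives, with the same probability,

$$\Big|\sum_{t\le m}\xi_t-m\mu\Big|\le\frac{m\mu}2+2RL\qquad\text{for all }m.\tag{6}$$

### A.2 Bounding Subsampling Error

**Lemma 6** *With probability at least $1-\delta/4$, every $t\ge1$ satisfies $e(\phi_t)\le3e^*+8S\log(8|\Phi|/\delta)/m_t$.*

**Proof** Apply (6) to the holdout losses of each $\phi\in\Phi$, with $R=S$ and $L=\log(8|\Phi|/\delta)$. Since $\phi_t$ minimizes the empirical loss, $\frac12m_te(\phi_t)-2SL\le\frac32m_te^*+2SL$. ∎

### A.3 Bounding Label Shift Error

**Lemma 7** *With probability at least $1-\delta/3$, every $n\ge2$ satisfies*

$$\|\hat r_n\|_\infty\le2B\qquad\text{and}\qquad\mathbb E_{\rm med}|\hat r_n(Y)-\tilde r(Y)|\le2B\kappa_n/\sigma_{\min}.$$

**Proof** Fix $n$. Put $L=\log(8n^2/\delta)$, $N=|O'_n|$ and $E=\hat C_n-C$. We first show that, with probability at least $1-4e^{-L}$,

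$$\|E\|_F\le\kappa_n\qquad\text{and}\qquad\|E\mathbf 1\|_2\le\kappa_n.\tag{7}$$

Both norms are always at most $\sqrt2$, so (7) is automatic if $m_n<8SL$. Otherwise, (6) with $R=1$ and $\mu=1/S$ gives $N\ge m_n/(2S)-2L\ge m_n/(4S)$, except with probability $2e^{-L}$.

Given $N$, the points of $O'_n$ are i.i.d. from $D_{\rm med}$, and each norm in (7) is the Euclidean error of an empirical distribution. Such an error has second moment at most $1/N$, and it changes by at most $\sqrt2/N$ when one point changes. By the bounded differences inequality (McDiarmid, 1989), it exceeds its mean by $x$ with probability at most $e^{-Nx^2}$. So each norm is at most $2\sqrt{L/N}\le\kappa_n$, except with probability $e^{-L}$. This proves (7). The failure probabilities sum over $n\ge2$ to at most $\delta/3$.

By (7), $\|Ev\|_2\le\kappa_n(1+\|v-\mathbf 1\|_2)$ for every $v$. Since $q=C\tilde r$,

$$J_n(\hat r_n)\le J_n(\tilde r)=\|E\tilde r\|_2+\kappa_n(B-1)\le\kappa_n(2B-1).$$

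The penalty term alone then gives $\|\hat r_n-\mathbf 1\|_2\le2B-1$, which implies the first claim. Also,

$$\|C(\hat r_n-\tilde r)\|_2\le\|\hat C_n\hat r_n-q\|_2+\|E\hat r_n\|_2\le J_n(\hat r_n)+\kappa_n\le2B\kappa_n.$$

The second claim follows because $\mathbb E_{\rm med}|v(Y)|\le\|v\|_2\le\|Cv\|_2/\sigma_{\min}$ for every $v$. ∎

The lemma, and hence Theorem 1, also holds if $\sigma_{\min}$ refers to the source confusion matrix $C_{\rm src}$. Indeed, $C=C_{\rm src}\,\mathrm{diag}(s)$ and $\mathbb E_{\rm med}|v(Y)|\le\|\mathrm{diag}(s)v\|_2$.

We now combine the two lemmas. In $\mathrm{err}_n$, a point $(x,y)$ arriving at time $t$ has expected weight $w_{t,n}(x,y)=s(\phi_t(x))\,\hat r_n(y)$, provided $P_t(x)>0$. Its difference from the correct weight is

$$w_{t,n}(x,y)-r(y)=\big(s(\phi_t(x))-s(y)\big)\hat r_n(y)+s(y)\big(\hat r_n(y)-\tilde r(y)\big).$$

Lemmas 6 and 7, with $\sum_{t<n}1/t\le2\log n$, give for all $n\ge2$

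$$\frac1{n-1}\sum_{t<n}\mathbb E_{\rm src}|w_{t,n}-r|\ \le\ 6Be^*+\frac{32SB\log(8|\Phi|/\delta)\log n}{\lambda(n-1)}+\frac{2B\kappa_n}{\sigma_{\min}}\ \le\ \frac{b_n}4.\tag{8}$$

In the last step, (2) bounds the second term by $\varepsilon_n/4$ and the third by $\sqrt{\varepsilon_n}/4$.

### A.4 Bounding Active Learning Stochasticity

**Proof of Theorem 4** Condition on the whole holdout sequence and the coins of step 2, and assume the conclusions of Lemmas 6 and 7. All the $\phi_t$ and $\hat r_n$ are now deterministic, and the stream is still i.i.d.

Fix $n\ge2$ and $h\in H$. Put

$$\rho=b_n+2\Delta(h),\qquad f(x,y)=\mathbb 1[h(x)\ne y]-\mathbb 1[h^*(x)\ne y].$$

*Step 1: good rounds query often enough.* We claim that if round $t<n$ is good and $h(x)\ne h^*(x)$, then $u=1/P_t(x)$ satisfies

$$\psi(\varepsilon_nu)\le\rho,\qquad\text{and hence}\qquad u\le\min(\rho,\rho^2)/\varepsilon_n.\tag{9}$$

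This is clear if $u=1$, so let $u>1$. One of $h$ and $h^*$ disagrees with $h_t$ at $x$. By (1) and (5),

$$\psi(\varepsilon_tu)\le G_t(x)\le\max\{\hat\Delta_t(h),0\}-\hat\Delta_t(h_t)\le\tfrac32\Delta(h)+b_t.$$

Thus $\psi(\varepsilon_tu)-\psi(\varepsilon_t)\le2\Delta(h)+24Be^*$. The left side equals $(\sqrt u-1)\sqrt{\varepsilon_t}+(u-1)\varepsilon_t$, so it only decreases when $\varepsilon_t$ is replaced by $\varepsilon_n$. This proves (9).

*Step 2: concentration.* Let $I_t$ indicate that round $t$ is good. It is determined before $X_t$ arrives. For $t<n$, set

$$\xi_t=I_t\,\frac{S\,Q_t}{P_t(X_t)}\,\hat r_n(Y_t)\,f(X_t,Y_t).$$

Given the past and $(X_t,Y_t)$, a query has probability $P_t(X_t)s(\phi_t(X_t))/S$. Also, $f$ vanishes wherever $h$ and $h^*$ agree. So (9) and $\|\hat r_n\|_\infty\le2B$ give

$$\mathbb E_t\xi_t=I_t\,\mathbb E_{\rm src}[w_{t,n}f],\qquad|\xi_t|\le\frac{2SB\rho}{\varepsilon_n},\qquad\mathbb E_t\xi_t^2\le\frac{2SB\min(\rho,\rho^2)}{\varepsilon_n}\,\mathbb E_{\rm src}|w_{t,n}|.$$

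By (8) and $\mathbb E_{\rm src}\,r=1$, the average of $\mathbb E_{\rm src}|w_{t,n}|$ over $t<n$ is at most $1+\rho$. Since $\min(\rho,\rho^2)(1+\rho)\le2\rho^2$, the average of $\mathbb E_t\xi_t^2$ is at most $4SB\rho^2/\varepsilon_n$.

Apply Lemma 5 with $\eta=\varepsilon_n/(32SB\rho)$ and $L=\log(8|H|n^2/\delta)$. Using (2), we obtain

$$\frac1{n-1}\Big|\sum_{t<n}(\xi_t-\mathbb E_t\xi_t)\Big|\le\frac\rho8+\frac{32SBL}{C_0\log n}\,\rho\le\frac\rho4.\tag{10}$$

By a union bound, (10) holds for all $n\ge2$ and $h\in H$, except with probability $\delta/6$.

*Step 3: induction.* Assume (10) holds for all $n$ and $h$, and suppose rounds $1,\dots,n-1$ are good. Then $I_t=1$ for all $t<n$, so the average of the $\xi_t$ is $\hat\Delta_n(h)$. By (8), the average of the $\mathbb E_t\xi_t$ is within $b_n/4$ of $\mathbb E_{\rm src}[rf]=\Delta(h)$. Therefore, for every $h$,

$$|\hat\Delta_n(h)-\Delta(h)|\le\frac\rho4+\frac{b_n}4=\frac{\Delta(h)+b_n}2,$$

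and round $n$ is good. The total failure probability is at most $\delta/4+\delta/3+\delta/6=3\delta/4$. ∎

## Appendix B. Correctness and Sample Complexity Corollaries

**Proof of Theorem 1** Since $\hat\Delta_n(h_n)\le0$, inequality (5) gives $\Delta(h_n)\le b_n$, which is (3). ∎

**Proof of Corollary 3** Let round $t\ge2$ be good, and suppose $P_t(x)>p>0$. By (1) and the definition of $P_t$, we have $G_t(x)\le c_1\psi(\varepsilon_t/p)$.

Either $h_t$ or the minimizer defining $G_t(x)$ disagrees with $h^*$ at $x$. Call this hypothesis $g$. Then $\hat\Delta_t(g)\le G_t(x)$, so (5) gives $\Delta(g)\le2G_t(x)+b_t$. Since $\Pr_{\rm tar}(g\ne h^*)\le2\,\mathrm{err}(h^*)+\Delta(g)$,

$$\Pr\nolimits_{\rm src}(P_t(X)>p)\le\Theta\big(2\,\mathrm{err}(h^*)+b_t+2c_1\psi(\varepsilon_t/p)\big).$$

Integrating over $p\in[1/t,1]$ yields

$$\mathbb E_tQ_t\le\frac1t+\Theta\big(2\,\mathrm{err}(h^*)+24Be^*\big)+O\big(\Theta\sqrt{\varepsilon_t}+\Theta\varepsilon_t\log t\big).$$

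By the Azuma–Hoeffding inequality, $\sum_{t\le n}(Q_t-\mathbb E_tQ_t)\le\sqrt{n\log(8n^2/\delta)}=O(\sqrt{C_0n\log n})$ for all $n\ge2$, except with probability $\delta/12$. Sum over $2\le t\le n$, and add the first query and the $\lceil\lambda n\rceil$ holdout labels. ∎

## Appendix C. Dependence on the Subsampling Distribution

This appendix is not needed for Theorem 1.

**Proof of Proposition 2** Let $\alpha\to0$ with $1/\alpha$ an integer. In both examples the source label distribution is $(\frac{1-\alpha}2,\frac{1-\alpha}2,\alpha)$. Thus $S=1/(3\alpha)$, and points predicted as 1 or 2 are retained with probability $2\alpha/(1-\alpha)$. Both examples have $\Phi=\{h_0\}$ and $1\le\|\theta_{m\to t}\|_2\le2$.

*(a)* Let the target equal the source. Let $N=2\alpha^{-3}$, and draw $\tau\in\{\pm1\}^N$ uniformly. Class 3 is a single point $z_3$. Class $y\in\{1,2\}$ gives a point $z_y$ with probability $1/2$, and otherwise gives the pair $(i,(-1)^y\tau_i)$ with $i$ uniform in $\{1,\dots,N\}$. Let $H$ contain the error-free classifier for each of the $2^N$ values of $\tau$. Let $h_0$ map $z_y$ to $y$ and every pair to 1.

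Then $e^*=\mathrm{err}(h^*)=0$ and $\sigma_{\min}$ is a positive constant. Expression (4) is $O(\alpha^{-3})$, with or without change (a). At $n=\alpha^{-4}$, the claimed error bound therefore tends to zero.

A stream point is a retained pair with probability $\alpha$. So the set $T$ of indices seen in retained pairs before round $n$ has $\mathbb E|T|\le N/2$. The algorithm uses the holdout data only through $(h_0(X),Y)$. These values, the unlabeled stream and the algorithm's random seeds are jointly independent of $\tau$. Hence $h_n$ gets each $\tau_i$ with $i\notin T$ wrong with probability $1/2$.

The fraction of wrong coordinates thus has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. For some fixed $\tau$, it follows that $\mathrm{err}(h_n)\ge(1-\alpha)/16$ with probability at least $1/7>\delta$.

*(b)* Let $X\in\{1,2,3\}$, let $h_0$ be the identity, and let $H$ consist of the constant classifiers 1 and 2. Define two instances, indexed by a sign, whose three class-conditional distributions are

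$$(\tfrac12+\alpha,\ \tfrac12-\alpha,\ 0),\qquad(\tfrac12-\alpha,\ \tfrac12+\alpha,\ 0),\qquad(\sqrt\alpha\mp2\alpha,\ \sqrt\alpha\pm2\alpha,\ 1-2\sqrt\alpha).$$

Their target label distributions are $(\frac13\pm\frac13,\frac13\mp\frac13,\frac13)$. The two instances have the same target law of $X$ and opposite optimal hypotheses. The wrong hypothesis has excess error $2/3$.

Here $|\det C|=2\alpha(1-2\sqrt\alpha)/27$ and $\|C\|_2\le1$, so $\sigma_{\min}=\Omega(\alpha)$. Also $\|\theta\|_2=O(1/\alpha)$ and $e^*=O(\sqrt\alpha)$. Expression (4) is the same for both instances by symmetry, and it is $O(\alpha^{-2})$ with or without change (b). At $n=\lceil\alpha^{-9/4}\rceil$, the claimed excess error therefore tends to zero.

The two source distributions differ only within class 3. Their KL divergence is at most their $\chi^2$ divergence, which is $O(\alpha\cdot\alpha^2/\sqrt\alpha)=O(\alpha^{5/2})$. The algorithm sees at most $2n$ source points. By Pinsker's inequality, the total variation distance between its output laws on the two instances tends to zero. On one of them it returns the wrong hypothesis with probability at least $1/2-o(1)>\delta$. ∎
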